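# A short proof of the general dimension bounds for query learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Castro, Guijarro, Köbler and Lindner proved that the general dimension of a concept class $C$ determines its query complexity up to a factor $\lceil\ln\|C\|\rceil$, whatever queries are allowed. We prove this theorem by one induction whose step is a double count, without designing or analyzing a learning algorithm. We then show that their theorem on approximate learning, which had a separate and longer proof, follows from the exact one. The reduction also replaces a factor 2 on the dimension by an additive 1.

*Keywords:* Query learning; General dimension; Double counting; Approximate learning

## 1. Introduction

In Angluin's model [1], a learner has to identify a concept by questioning a teacher. For the standard query types, the number of questions required is governed by combinatorial parameters such as the extended teaching dimension [7,13], the certificate size [8] and the abstract identification dimension [2]. Balcázar et al. [3] covered arbitrary query types with their general dimension. Their main theorem [3, Theorem 8] states that every class $C$ and every protocol $P$ satisfy

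$$\mathrm{Gdim}(C,P)\leqslant \mathrm{QC}(C,P)\leqslant\lceil\ln\|C\|\rceil\,\mathrm{Gdim}(C,P).$$

The work lies in the upper bound. The proof in [3] has three stages. A lemma supplies a query all of whose answers discard many candidates, a greedy learner asks such queries repeatedly, and a recurrence for the number of candidates is solved. Greedy learners also underlie the extensions to queries with costs by Hanneke [6] (see the account in [5]) and to submodular objectives by Guillory and Bilmes [5]. For approximate learning, [3, Lemma 26 and Theorem 29] go through the three stages again, with a second learner that switches between two kinds of queries according to how the candidates are distributed among balls.

Here we ask instead how small a class can be if $t$ queries do not suffice for it. The teacher's replies that keep such a class difficult already form an answering scheme. The definition of the dimension therefore applies to them directly, and adding up their sizes completes an induction on $t$. Neither the lemma nor the learner is needed. Since the original proof is short, the saving for exact learning is moderate. It is larger for approximate learning, where a change of protocol replaces the whole second analysis.

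Our induction is modeled on the familiar argument that a mistake tree of depth $t$ requires $2^t$ concepts. Mistake trees, and the idea of choosing answers by the difficulty of the remaining class, come from Littlestone [11]; Chase and Freitag [4] use this idea together with the consistency dimension. The inequality in our count is the union bound that also drives [3, Lemma 7] and the analysis of greedy set cover [9,12]. For the lower bounds we keep the adversary argument of [3].

Section 2 recalls the model. Section 3 proves the main theorem and shows that the count cannot be improved. Section 4 treats approximate learning. No result from the literature is used in the proofs.

## 2. The framework of learning protocols

We follow the notation of [3]. Let $B_n$ be the set of Boolean functions on $\{0,1\}^n$, and let $\|X\|$ denote the size of a set $X$. Throughout, $C\subseteq B_n$ is a nonempty concept class.

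An *answer* is a set $\Lambda\subseteq B_n$, read as the assertion that the target lies in $\Lambda$. For a set $A$ of answers, $C(A)$ consists of the concepts of $C$ that lie in every member of $A$. The set $A$ *succeeds* on $C$ if $\|C(A)\|\leqslant1$.

A *protocol* $P$ assigns to each query $q$ in some set $Q$ a set $P_q$ of possible answers. As in [3], all protocols are *complete*: for each $q$, every $f\in B_n$ lies in some member of $P_q$. A teacher with target $f\in C$ may reply to $q$ with any $\Lambda\in P_q$ containing $f$.

The *query complexity* $\mathrm{QC}(C,P)$ is the least $t$ such that some adaptive learner, for every target and every teacher, collects a set of answers that succeeds on $C$ within $t$ queries. Computation is free. The empty class has query complexity 0, and a minimum over the empty set is $\infty$.

An *answering scheme* $T$ selects one answer from $P_q$ for each $q\in Q$. These answers need not be consistent with one another. We write $T_Q$ for the set of selected answers.

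## 3. The general dimension bound for exact learning

**Definition 1.** (See [3].) The *general dimension* $\mathrm{Gdim}(C,P)$ is the least $k$ such that every answering scheme has a set of at most $k$ answers that succeeds on $C$.

**Theorem 2.** *Every protocol $P$ and every class $C$ satisfy*

$$\mathrm{Gdim}(C,P)\leqslant \mathrm{QC}(C,P)\leqslant\lceil\ln\|C\|\rceil\,\mathrm{Gdim}(C,P).$$

**Proof.** Let $k=\mathrm{Gdim}(C,P)$. If $\|C\|=1$, all three terms vanish. So let $\|C\|\geqslant2$, which gives $k\geqslant1$.

If $k>t$, there is a scheme in which no set of at most $t$ answers succeeds. Use it to reply to the first $t$ queries of any learner. At least two concepts remain, and the replies are legal for either as the target. Thus $\mathrm{QC}(C,P)>t$, which proves the lower bound.

For the upper bound let $k$ be finite. We show by induction on $t$ that, for all $D\subseteq C$,

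$$\mathrm{QC}(D,P)>t\quad\Longrightarrow\quad\|D\|\geqslant1+e^{t/k}.$$

This suffices, since the conclusion is false for $D=C$ and $t=k\lceil\ln\|C\|\rceil$.

The case $t=0$ says that a class requiring a query has at least two members. Now let $\mathrm{QC}(D,P)>t+1$. Each query has an answer $\Lambda$ with $\mathrm{QC}(D\cap\Lambda,P)>t$, for otherwise we could ask that query and finish with $t$ more. One such answer per query makes an answering scheme, so some $k$ of them, $\Lambda_1,\dots,\Lambda_k$ (repetitions allowed), succeed on $C$. Thus at most one concept of $D$ lies in all $k$. Together with the induction hypothesis this gives

$$k\,(1+e^{t/k})\;\leqslant\;\sum_{i=1}^k\|D\cap\Lambda_i\|\;\leqslant\;(k-1)\|D\|+1. \tag{1}$$

Hence $e^{t/k}\leqslant(1-1/k)(\|D\|-1)\leqslant e^{-1/k}(\|D\|-1)$, that is, $\|D\|\geqslant1+e^{(t+1)/k}$. □

This completes the proof of the main theorem. The following example, which is not used elsewhere, shows that the double count describes the worst case exactly.

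**Example 3.** Fix $k\geqslant2$ and a class $C$ with $\|C\|\geqslant2$. Put $s_0=2$, and let $s_{t+1}$ be the least integer with

$$k s_t\leqslant(k-1)s_{t+1}+1. \tag{2}$$

Using $s_t$ in place of $1+e^{t/k}$ in (1), we see that $\mathrm{Gdim}(C,P)\leqslant k$ and $\mathrm{QC}(C,P)>t$ imply $\|C\|\geqslant s_t$. We give a protocol of dimension at most $k$ for which, conversely, $\|C\|\geqslant s_t$ implies $\mathrm{QC}(C,P)>t$.

A query is any family $F$ of subsets of $B_n$ such that no subfamily with at most $k$ members succeeds on $C$. Its possible answers are the subsets of $B_n$ that do not belong to $F$. Singletons are always possible answers, so the protocol is complete. If a scheme $T$ had no succeeding set of at most $k$ answers, then $T_Q$ would itself be a query, and the answer of $T$ to it would lie both inside and outside $T_Q$. So the dimension is at most $k$.

Suppose that the current candidates include a set $D$ of size $s_{j+1}$, and fix $f\in D$. By (2) we have $\|D\|-1\leqslant k(s_{j+1}-s_j)$, so $D-\{f\}$ is a union of $k$ sets $E_i$, each of size at most $s_{j+1}-s_j$. The sets $D-E_i$ have intersection $\{f\}$, so no query contains all of them. The teacher can therefore reply with one of them and keep at least $s_j$ candidates. Starting from $s_t$ candidates, at least two are left after $t$ queries, as claimed.

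Finally, minimality in (2) gives $s_{t+1}+k-1\leqslant\frac{k}{k-1}(s_t+k-1)$, whence $s_t\leqslant(k+1)e^{t/(k-1)}$. For this protocol, then,

$$\mathrm{QC}(C,P)\geqslant(k-1)\ln\frac{\|C\|}{k+1}.$$

Letting first $\|C\|$ and then $k$ grow shows that the upper bound of Theorem 2 fails if it is multiplied by any constant smaller than 1.

## 4. A reduction for approximate learning

Let $d$ be a pseudo-metric on $B_n$ and let $\varepsilon\geqslant0$. The *$\varepsilon$-ball* around $h\in B_n$ is $B_{\varepsilon,d}(h)=\{f\in B_n\mid d(f,h)\leqslant\varepsilon\}$. A set $A$ of answers *$\varepsilon$-succeeds* on $C$ if $C(A)$ lies in an $\varepsilon$-ball. Replacing success by $\varepsilon$-success in the earlier definitions gives $\mathrm{QC}_{\varepsilon,d}$ and $\mathrm{Gdim}_{\varepsilon,d}$.

**Definition 4.** (See [3].) Let $0\leqslant\gamma\leqslant\varepsilon$. A protocol is *$(\varepsilon,\gamma,d)$-affirmative* if every $h\in B_n$ has a query $q_h$ each of whose answers is contained in $B_{\varepsilon,d}(h)$ or disjoint from $B_{\varepsilon-\gamma,d}(h)$.

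An answer that lies in an $\varepsilon$-ball ends the learning process, so the teacher might as well reveal the target instead. This observation turns approximate learning into exact learning.

**Theorem 5.** *Every $(\varepsilon,\gamma,d)$-affirmative protocol $P$ and every class $C$ satisfy*

$$\mathrm{Gdim}_{\varepsilon,d}(C,P)\leqslant\mathrm{QC}_{\varepsilon,d}(C,P)\leqslant\lceil\ln\|C\|\rceil\,\bigl(\mathrm{Gdim}_{\varepsilon-\gamma,d}(C,P)+1\bigr).$$

**Proof.** If $\mathrm{Gdim}_{\varepsilon,d}(C,P)>t$, reply according to a scheme in which no set of at most $t$ answers $\varepsilon$-succeeds. After at most $t$ queries the set of remaining concepts lies in no $\varepsilon$-ball. In particular it is nonempty, and any of its members is a legal target. This proves the lower bound.

Call an answer *small* if it lies in an $\varepsilon$-ball. Obtain a complete protocol $P'$ from $P$ by replacing each small answer $\Lambda\in P_q$ with the singletons $\{f\}$, $f\in\Lambda$. A learner for $P'$ can be run under $P$ and stopped at the first small answer, if there is one. Therefore

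$$\mathrm{QC}_{\varepsilon,d}(C,P)\leqslant\mathrm{QC}(C,P').$$

We may assume that $k=\mathrm{Gdim}_{\varepsilon-\gamma,d}(C,P)$ is finite. By Theorem 2 it remains to show that $\mathrm{Gdim}(C,P')\leqslant k+1$.

Let $T$ be a scheme for $P'$. If one of its answers is a singleton, that answer alone succeeds. Otherwise $T$ is a scheme for $P$ without small answers. Some set $A$ of at most $k$ of its answers then has $C(A)\subseteq B_{\varepsilon-\gamma,d}(h)$ for some $h$. The answer of $T$ to $q_h$ is not small, so it is disjoint from this ball. Adding it to $A$ leaves no concept of $C$. □

The upper bound of [3, Theorem 29] follows.

**Corollary 6.** *Under the hypotheses of Theorem 5,*

$$\mathrm{QC}_{\varepsilon,d}(C,P)\leqslant2\lceil\ln\|C\|\rceil\,\mathrm{Gdim}_{\varepsilon-\gamma,d}(C,P).$$

**Proof.** If the dimension $k$ on the right is positive, then $k+1\leqslant2k$. If it is zero, then $C$ lies in an $\varepsilon$-ball and no query is needed. □

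These proofs bound the number of queries without giving a rule for selecting them other than optimal play. The greedy learner of [3] therefore remains useful when computation matters as well; see [10] for results in that direction.

## References

[1] D. Angluin, Queries and concept learning, Mach. Learn. 2 (1988) 319–342.

[2] J.L. Balcázar, J. Castro, D. Guijarro, A new abstract combinatorial dimension for exact learning via queries, J. Comput. System Sci. 64 (2002) 2–21.

[3] J.L. Balcázar, J. Castro, D. Guijarro, J. Köbler, W. Lindner, A general dimension for query learning, J. Comput. System Sci. 73 (2007) 924–940.

[4] H. Chase, J. Freitag, Bounds in query learning, arXiv:1904.10122, 2019.

[5] A. Guillory, J. Bilmes, Interactive submodular set cover, arXiv:1002.3345, 2010.

[6] S. Hanneke, The cost complexity of interactive learning, manuscript, 2006.

[7] T. Hegedüs, Generalized teaching dimensions and the query complexity of learning, in: Proceedings of the 8th Annual Conference on Computational Learning Theory, ACM Press, 1995, pp. 108–117.

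[8] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, J. ACM 43 (5) (1996) 840–862.

[9] D.S. Johnson, Approximation algorithms for combinatorial problems, J. Comput. System Sci. 9 (1974) 256–278.

[10] J. Köbler, W. Lindner, The complexity of learning concept classes with polynomial general dimension, Theoret. Comput. Sci. 350 (1) (2006) 49–62.

[11] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

[12] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (1975) 383–390.

[13] M.Yu. Moshkov, Conditional tests, Problemy Kibernet. 40 (1983) 131–170 (in Russian).
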